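# A Short Proof of the PAC Guarantee for Multi-step Latent Variable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mu$LV-Rep algorithm of Zhang et al. (2024) learns an $L$-decodable POMDP by fitting a latent variable model and planning with an elliptical bonus. Its analysis combines moment matching policies, concentration of covariance operators, and step-back inequalities in both the learned and the true feature spaces. We give a self-contained proof that uses no moment matching, no operator concentration and no covariance of the true features. It rests on Cauchy–Schwarz, two telescoping sums and one scalar supermartingale. It recovers the stated sample complexity in all three eigendecay regimes, with somewhat smaller bounds.

## 1 Introduction

A reinforcement learning agent rarely sees the state of its environment, and learning a general partially observable Markov decision process (POMDP) takes exponentially many episodes. Decodable POMDPs, in which the last $L$ steps summarize the history, are a tractable exception (Efroni et al., 2022). For these, Zhang et al. (2024) proposed the Multi-step Latent Variable Representation ($\mu$LV-Rep) and gave a PAC guarantee that allows infinite-dimensional features.

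Their proof follows the analysis of REP-UCB (Uehara et al., 2022). It passes from the empirical covariance of the learned features to its population version, and then to the population covariance of the true features. Along the way, it replaces each policy by an auxiliary one that acts on latent states. The algorithm computes only the first of these objects, which raises a question:

> *Can the guarantee be proved from the **empirical** covariance alone?*

We show that it can.

- We prove that the empirical bonus bounds the model error $L$ steps ahead, at every window and for every policy (Lemma 2).
- We observe that the normalization assumption already bounds all window distributions by one measure of small mass. A scalar potential then replaces the analysis in the true feature space (Lemma 1).
- We derive one regret bound for an arbitrary spectrum, from which the three PAC bounds follow (Lemma 4 and Theorem 2).

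## 2 Preliminaries

An episode is a sequence $o_1,a_1,\dots,o_H,a_H,o_{H+1}$. There are $A\ge2$ actions, and the reward $r(o_h,a_h)\in[0,1]$ is known. Write
$$x_h=(o_{h-L+1},a_{h-L+1},\dots,o_h),\qquad u_h=(x_h,a_h),$$
omitting entries with index below 1. We call $x_h$ the *window*.

**Definition 1 ($L$-decodability).** A POMDP is $L$-decodable if the conditional law of the state at step $h$, given the history, depends only on $x_h$.

It follows that $o_{h+1}$ has a conditional law $P_h^*(\cdot|u_h)$ given the past, so the windows form an MDP. It therefore suffices to consider policies $\pi_h(a|x_h)$. Let $v^\pi$ be the value of $\pi$, and let $\pi^*,v^*,Q^*,V^*$ be an optimal deterministic policy and its values. Let $U$ be the uniform policy. We write $(P_hV)(u)$ for the expectation of $V$ at the next window.

A *model* $\theta$ consists of densities $p_h^\theta(z|u)$ on a latent space $(\mathcal Z,\mu)$ and emission densities $p_h^\theta(o|z)$. Its transitions are
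$$P_h^\theta(o|u)=\int p_h^\theta(z|u)\,p_h^\theta(o|z)\,d\mu(z).$$
Expectation under $\theta$ and $\pi$ is $\mathbb E^\pi_\theta$. We omit the subscript for the true model.

Fix a kernel $\kappa$ on $\mathcal Z$ with reproducing kernel Hilbert space $\mathcal H$ and $\int\kappa(z,z)\,d\mu\le1$. The operator $Tf=\int\kappa(\cdot,z)f(z)\,d\mu(z)$ is positive on $\mathcal H$ and satisfies $\langle Tf,w\rangle_{\mathcal H}=\int fw\,d\mu$. Its nonzero eigenvalues are the Mercer eigenvalues $1\ge\nu_1\ge\nu_2\ge\cdots$.

The Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$ is a metric, and it does not increase under marginalization. It dominates total variation, so $|\mathbb E_pV-\mathbb E_qV|\le c\,d(p,q)$ whenever $0\le V\le c$.

## 3 Difficulties in Analyzing Learned Bonuses

Three obstacles account for most of the original proof.

**i) Overlapping windows.** After step $h$, a policy continues to read parts of $u_h$, so its future need not be linear in $p_h(\cdot|u_h)$. The original proof uses the moment matching policy and Lemma B.2 of Efroni et al. (2022).

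**ii) Features fitted to the data.** The model error is controlled in population, whereas the bonus is empirical. The original proof compares the two covariance operators through Lemma 17 of Ren et al. (2023), with a regularizer tuned to each spectrum.

**iii) Changing features.** The bonuses do not telescope, because each round has its own features. The original proof applies a second step-back inequality in the true model, followed by population potential bounds from Ren et al. (2023).

## 4 Multi-step Latent Variable Representation Revisited

### 4.1 A Shorter Analysis from Key Observations

One observation removes each obstacle.

**Freezing the Window.** *To bound an error at $u$, the linear functional may depend on $u$.* Fix $u$, and let the policy act as if its window at step $h$ had been $u$, whatever it really was. This policy reads only what happens after step $h$, so its $L$-step predictions are linear in the representation. Started from $u$, it agrees with the original policy.

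**Staying on the Sample.** *Maximum likelihood controls the error at the observed inputs.* These are the points that form the empirical covariance, so optimism needs no population covariance.

**Domination by the Kernel.** *Every admissible latent density lies below $C\kappa(z,z)$*, where $C$ is the normalization constant. Hence a function that is small on average under past policies can only rarely be large under the next one. This holds however the function changes between rounds.

### 4.2 Learning with Exploration

Let $\mathcal M$ be the model class. Let $R$ be an upper bound on all $Q_h^*$, and let $W\ge R$ be a ceiling for planned values. With $C$ as in Assumption 2 below, set
$$\iota=\log\frac{3|\mathcal M|}{\delta},\qquad \lambda=\frac1{C^2A^L},\qquad \alpha=3R\sqrt{A^L\iota}.$$
Given recorded pairs $u_{i,h}$ for $i\ge0$, define for every $\theta\in\mathcal M$
$$\phi_h^\theta(u)=Tp_h^\theta(\cdot|u),\qquad \Sigma_{k,h}^\theta=\lambda I+\sum_{i<k}\phi_h^\theta(u_{i,h})\otimes\phi_h^\theta(u_{i,h}),$$
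$$b_{k,h}^\theta(u)=\min\Big\{\alpha\|\phi_h^\theta(u)\|_{(\Sigma_{k,h}^\theta)^{-1}},\ 2R\Big\}.$$
The norm here is the $L_2(\mu)$ elliptical norm with regularizer $\lambda T^{-1}$ used by Zhang et al., written in $\mathcal H$.

**Algorithm 1 ($\mu$LV-Rep).** Set $\pi_0=U$. For $k=1,\dots,K$:

1. For each $h\le H$, run one episode that follows $\pi_{k-1}$ until $x_h$ and then acts uniformly. Record $u_{k-1,h}=(x_h,a_h)$ and the block $y_{k-1,h}=(o_{h+1},a_{h+1},\dots,o_{h+L+1})$, cut off at $o_{H+1}$.
2. Let $\theta_k\in\mathcal M$ maximize the likelihood of all recorded transitions.
3. Starting from $\hat V_{H+1}=0$, compute
$$\hat Q_h=\min\big\{W,\ r+b_{k,h}^{\theta_k}+P_h^{\theta_k}\hat V_{h+1}\big\},\qquad \hat V_h=\max_a\hat Q_h(\cdot,a).$$
Let $\pi_k$ be greedy for $\hat Q$.

Return $\pi_1,\dots,\pi_K$.

**Remark (Indexing).** A block holds the transitions at steps $h,\dots,h+L$, which are those that the original algorithm stores. The bonus is paid at $(x_h,a_h)$, as in Section 4.2 of Zhang et al.

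**Remark (Reward Scale).** Zhang et al. state their model with per-step rewards in $[0,1]$, while their optimism proof treats values as bounded by 1. We cover both conventions.

- **(a) Values in $[0,1]$.** Take $R=1$ and $W=3H$. The ceiling never binds, and the bonus has the original cap of 2.
- **(b) Arbitrary per-step rewards in $[0,1]$.** Take $R=W=H$. This is the usual clipping of optimistic values (Azar et al., 2017). It equals exact planning with the bonus $\min\{b,\,W-r-P^{\theta_k}\hat V\}$, so it falls within the choice of bonus that the original theorem allows.

## 5 Theoretical Analysis

We use the two assumptions of Zhang et al., together with their kernel conditions, which are recalled in Appendix A.1.

**Assumption 1 (Realizability).** The class $\mathcal M$ is finite and contains a model with transitions $P^*$. The variational class contains the posterior of every model.

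The last clause makes maximizing the evidence lower bound equivalent to step 2 of Algorithm 1. It has no other role.

**Assumption 2 (Normalized $L$-step Representation).** There is $C\ge1$ such that the following holds for every $\theta\in\mathcal M$. First, $\|p_h^\theta(\cdot|u)\|_{\mathcal H}\le1$ for all $h$ and $u$. Second, for $h+L\le H$ there is a probability kernel $q_h^\theta(dx|z)$ such that, for every bounded $g$, the function $w_g(z)=\int g(x)\,q_h^\theta(dx|z)$ satisfies
$$\mathbb E_\theta^U[g(x_{h+L})\mid u_h=u]=\int p_h^\theta(z|u)\,w_g(z)\,d\mu(z),\qquad \|w_g\|_{\mathcal H}\le C\|g\|_\infty. \tag{1}$$

The kernel $q$ is the $p(x_{h+L}|z)$ of the original normalization assumption. The identity in (1) is the factorization that defines it (Zhang et al., 2024, Section 4.1). The original proof uses this factorization in the true and learned models for general policies. We need it only for $U$.

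**Theorem 1 (PAC Guarantee, summary of Theorem 2).** *Let $Y=CH^4A^{2L}\iota/\varepsilon^2$. Under either reward convention, with probability at least $1-\delta$, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\varepsilon$-optimal after $KH$ episodes, where $K$ has the order shown in the middle column.*

| Spectrum | This paper | Zhang et al. (2024) |
|---|---|---|
| $\beta$-finite | $\beta Y\log^2(\beta Y)$ | $L\beta^3Y\log^3(L\beta^3Y)$ |
| $\beta$-polynomial | $Y^{\frac{\beta+1}{\beta-1/2}}\log^2Y$ | $(L^2Y)^{\frac{\beta+1}{\beta-1}}\,\mathrm{polylog}(LY)$ |
| $\beta$-exponential | $Y\log^{2+1/\beta}Y$ | $LY\log^{2+3/\beta}(LY)$ |

Appendices A and B contain the complete proof.

## 6 Related Work

Bounding a model error through features at an earlier step goes back to Agarwal et al. (2020) and Uehara et al. (2022), and Lemma 2 keeps that idea. Ren et al. (2023) extended it to kernel latent variable models. Guo et al. (2023) and Zhang et al. (2024) extended it to decodable POMDPs. We know of no later proof of the theorem of Zhang et al.

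Analyses through predictive state representations also treat decodable POMDPs without moment matching (Liu et al., 2023; Chen et al., 2023). They concern different algorithms, such as optimistic search over a confidence set of models.

Validating a bonus by a likelihood guarantee at the observed histories is an idea of Huang et al. (2023). They use a constrained estimator, and afterwards compare their bonus with one built on the true features. Huang and Cheng (2026) also work on the sample. They obtain near-optimal rates for fully observed MDPs of finite rank, using a non-elliptical bonus and a volume argument in the true feature space.

Lemma 1 adapts the coverability argument of Xie et al. (2023). Obtaining coverability by dominating a transition kernel is known as pushforward coverability (see Amortila et al., 2024). The Hellinger conditioning step in Lemma 2 is standard (see Chen et al., 2023). So are the likelihood argument (Zhang, 2006; Agarwal et al., 2020) and the elliptical potential (Abbasi-Yadkori et al., 2011) in Appendix B. Bounding expected leverage by monotonicity and a scalar supermartingale is also known; see, for example, Appendix A.6 of *Safe to Switch* (2026). We reprove each of these in the form needed.

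Our contribution is the frozen-window argument for this bonus, the observation that Assumption 2 implies coverability, and the resulting proof.

## 7 Conclusion

The PAC guarantee of $\mu$LV-Rep follows from two facts. The empirical bonus bounds the error $L$ steps ahead, and the kernel dominates every latent density. The spectrum enters only through one determinant, so the algorithm need not know the eigendecay to set its bonus.

## A Theoretical Analysis

### A.1 Technical Conditions

**Assumption 3 (Regularity and Eigendecay).** We have $\int\kappa(z,z)\,d\mu\le1$, and one of the following holds:

- *$\beta$-finite spectrum:* $\nu_j=0$ for $j>\beta$, where $\beta$ is a positive integer;
- *$\beta$-polynomial decay:* $\nu_j\le C_0j^{-\beta}$, where $\beta>1$;
- *$\beta$-exponential decay:* $\nu_j\le C_1\exp(-C_2j^\beta)$, where $\beta>0$.

The decay conditions are used only in Theorem 2.

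### A.2 Formal Proof

Let $\Pi_h^\theta(\cdot|u)$ be the law of the block that follows $u_h=u$, under model $\theta$ and uniform actions. Define the one-step and block errors
$$f_h^\theta(u)=d\big(P_h^\theta(\cdot|u),P_h^*(\cdot|u)\big),\qquad D_h^\theta(u)=d\big(\Pi_h^\theta(\cdot|u),\Pi_h^*(\cdot|u)\big).$$
Then $f_h^\theta\le D_h^\theta\le\sqrt2$. Put $f_h^\theta=0$ for $h>H$. Inside an expectation, a function with step index $t$ is evaluated at step $t$. Finally, set
$$B=\max\{W,\,5RA^{L/2}\},\qquad \gamma=\sum_j\log\big(1+K\nu_j^2/\lambda\big).$$

By Lemma 6, with probability at least $1-\delta/3$,
$$\sum_{i<k}\sum_hD_h^{\theta_k}(u_{i,h})^2\le2\iota\qquad\text{for all }k\le K. \tag{2}$$

**Lemma 1 (Coverage in the true model).** *Let $\pi_0,\dots,\pi_K$ be any policies. Let $F_{k,h}$ be $[0,1]$-valued functions of the window such that $\sum_{i<k}\sum_h\mathbb E^{\pi_i}F_{k,h}^2\le G$ for $k=1,\dots,K$. Then*
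$$\sum_{k=1}^K\sum_h\mathbb E^{\pi_k}F_{k,h}\le\sqrt{2HCA^{L-1}K(G+H)\log(K+2)}.$$

*Proof.* The reproducing property gives $p_h^*(z|u)\le\sqrt{\kappa(z,z)}$. Taking $g\equiv1$ in (1) gives $\|1\|_{\mathcal H}\le C$, so also $1\le C\sqrt{\kappa(z,z)}$. Multiplying the two,
$$p_h^*(z|u)\le C\kappa(z,z).$$
Any policy gives an action at most $A$ times its uniform probability. For $h>L$, condition on $u_{h-L}$ and apply (1). Under every policy, the law of $x_h$ is then at most
$$m_h=CA^{L-1}\int\kappa(z,z)\,q_{h-L}^*(\cdot|z)\,d\mu(z).$$
For $h\le L$, the same holds with $m_h$ equal to $A^{L-1}$ times the law of $x_h$ under $U$. In both cases $m_h$ has mass at most $CA^{L-1}$.

Let $s_{k,h}\in[0,1]$ be the density of $x_h$ under $\pi_k$ with respect to $m_h$. Put $S_{k,h}=\sum_{i\le k}s_{i,h}$, and read $0/0$ as $0$. Since $s_{k,h}\le\min\{1,S_{k,h}\}$,
$$\frac{s_{k,h}^2}{S_{k,h}}\le\frac{2s_{k,h}}{1+S_{k,h}}\le2\log\frac{1+S_{k,h}}{1+S_{k-1,h}}.$$
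The sum over $k$ is therefore at most $2\log(K+2)$. By Cauchy–Schwarz,
$$\Big(\sum_{k,h}\int s_{k,h}F_{k,h}\,dm_h\Big)^2\le\Big(\sum_{k,h}\int\frac{s_{k,h}^2}{S_{k,h}}\,dm_h\Big)\Big(\sum_{k,h}\int S_{k,h}F_{k,h}^2\,dm_h\Big).$$
The first factor is at most $2HCA^{L-1}\log(K+2)$. The second is at most $K(G+H)$, since for each $k$ the terms with $i=k$ add at most $H$. ∎

In the next two lemmas we fix $k$, write $\theta=\theta_k$, and drop the superscript $\theta$.

**Lemma 2 (Pointwise bonus in the learned model).** *Suppose (2) holds. For every policy $\pi$, step $h$ and pair $u$,*
$$R\sum_{j=0}^{L-1}\mathbb E_\theta^\pi[f_{h+j}\mid u_h=u]\le BD_h(u),\qquad R\,\mathbb E_\theta^\pi[f_{h+L}\mid u_h=u]\le b_{k,h}(u).$$

*Proof.* Terms beyond step $H$ vanish, so take $0\le j\le L$ with $h+j\le H$. Start from any $u_h=u'$ and act uniformly. Let $\eta$ and $\eta^*$ be the laws of the path up to $a_{h+j}$ under $\theta$ and under the true model. Write $\eta P$ for the joint law of this path and a next observation drawn from $P$. By the triangle inequality,
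$$\sqrt{\mathbb E_\theta^U[f_{h+j}^2\mid u']}=d(\eta P_{h+j},\eta P_{h+j}^*)\le d(\eta P_{h+j},\eta^*P_{h+j}^*)+d(\eta^*,\eta)\le2D_h(u').$$
The last step holds because both distances are between marginals of the two block laws.

Now freeze $u$. Let $x_t^u$ be the window at step $t$ of the sequence formed by appending $o_{h+1},a_{h+1},\dots,o_t$ to $u$. Define
$$\rho_j=\prod_{t=h+1}^{h+j}A\,\pi_t(a_t|x_t^u)\le A^j.$$
Each factor averages to 1 over a uniform $a_t$, so $\mathbb E_\theta^U[\rho_j\mid u']=1$ for *every* $u'$. Thus $\mathbb E_\theta^U[\rho_j^2\mid u']\le A^j$, and Cauchy–Schwarz gives
$$\mathbb E_\theta^U[\rho_jf_{h+j}\mid u']\le2A^{j/2}D_h(u'). \tag{3}$$
At $u'=u$, the left side equals $\mathbb E_\theta^\pi[f_{h+j}\mid u]$. Since $2\sum_{j<L}A^{j/2}\le5A^{L/2}$, the first claim follows.

For the second claim, note that $\rho_Lf_{h+L}$ is a function of $(x_{h+L},a_{h+L})$ alone, because $u$ is fixed. Its average over $a_{h+L}$ is a function $g(x_{h+L})$ with $0\le g\le\sqrt2A^{L-1}\le A^L$. By (1), $w=w_g$ satisfies $\|w\|_{\mathcal H}\le CA^L$ and
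$$\langle\phi_h(u'),w\rangle_{\mathcal H}=\mathbb E_\theta^U[\rho_Lf_{h+L}\mid u']\qquad\text{for every }u'.$$
Apply (3) at the recorded pairs, and then (2):
$$\|w\|_{\Sigma_{k,h}}^2\le\lambda C^2A^{2L}+4A^L\sum_{i<k}D_h(u_{i,h})^2\le9A^L\iota.$$
Hence
$$R\,\mathbb E_\theta^\pi[f_{h+L}\mid u]=R\langle\phi_h(u),w\rangle_{\mathcal H}\le\alpha\|\phi_h(u)\|_{\Sigma_{k,h}^{-1}}.$$
The left side is also at most $2R$. ∎

**Lemma 3 (Almost optimism).** *If (2) holds, then $v^*\le\mathbb E\hat V_1(x_1)+B\,\mathbb E\max_aD_1(x_1,a)$.*

*Proof.* Let $\Delta_h(u)=R\sum_{j=0}^{L-1}\mathbb E_\theta^{\pi^*}[f_{h+j}\mid u_h=u]$. We show by backward induction that $Q_h^*\le\hat Q_h+\Delta_h$. All three terms are zero at $H+1$. For the inductive step,
$$\begin{aligned}
Q_h^*&\le r+P_hV_{h+1}^*+Rf_h\\
&\le r+P_h\hat V_{h+1}+R\sum_{j=0}^{L}\mathbb E_\theta^{\pi^*}[f_{h+j}\mid u_h=\cdot\,]\\
&\le r+P_h\hat V_{h+1}+b_{k,h}+\Delta_h.
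\end{aligned}$$
These lines use $0\le V^*\le R$, the induction hypothesis at the action of $\pi^*$, and the second claim of Lemma 2. Also $Q_h^*\le W\le W+\Delta_h$, which completes the induction. Finally, $\Delta_1\le BD_1$ by the first claim of Lemma 2. ∎

**Lemma 4 (Regret).** *With probability at least $1-\delta$,*
$$\sum_{k=1}^K(v^*-v^{\pi_k})\le13BH\sqrt{CA^LK\iota(1+\gamma)\log(K+2)}.$$

*Proof.* Combine the bonus and the error into one function:
$$g_{k,h}^\theta=\tfrac12\big(b_{k,h}^\theta/B+D_h^\theta\big)\in[0,1],\qquad F_{k,h}(x)=\max_ag_{k,h}^{\theta_k}(x,a).$$
For fixed $\theta$, the function $g_{i,h}^\theta$ is nonincreasing in $i$ and is determined before $u_{i,h}$ is drawn. Apply Lemma 5 to the variables $g_{i,h}^\theta(u_{i,h})^2$ in episode order, conditioning on all earlier episodes. Use $1-e^{-t}\ge t/2$ on $[0,1]$ and a union bound over $\mathcal M$. With probability at least $1-\delta/3$, for all $\theta$ and $k$,
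$$\sum_{i<k}\sum_h\mathbb E^{\pi_i}\Big[\frac1A\sum_ag_{i,h}^\theta(x_h,a)^2\Big]\le2\sum_{i<k}\sum_hg_{i,h}^\theta(u_{i,h})^2+2\iota. \tag{4}$$
Assume from now on that (2) and (4) hold.

In round $k$ we have $0\le\hat V\le W\le B$, so
$$\hat Q_h\le r+P_h^*\hat V_{h+1}+b_{k,h}^{\theta_k}+WD_h^{\theta_k}\le r+P_h^*\hat V_{h+1}+2BF_{k,h}.$$
Telescoping along the greedy policy $\pi_k$ gives $\mathbb E\hat V_1-v^{\pi_k}\le2B\sum_h\mathbb E^{\pi_k}F_{k,h}$. Lemma 3 gives $v^*-\mathbb E\hat V_1\le2B\,\mathbb EF_{k,1}$. Therefore
$$v^*-v^{\pi_k}\le4B\sum_h\mathbb E^{\pi_k}F_{k,h}. \tag{5}$$

It remains to check the hypothesis of Lemma 1. Since $4R^2\le\alpha^2\le B^2\iota$,
$$2(g_{i,h}^\theta)^2\le\iota\min\big\{1,\|\phi_h^\theta\|^2_{(\Sigma_{i,h}^\theta)^{-1}}\big\}+(D_h^\theta)^2.$$
By Lemma 7 and (2), the right side of (4) at $\theta=\theta_k$ is at most $2H\gamma\iota+4\iota$. By monotonicity, $F_{k,h}(x)^2\le\sum_ag_{i,h}^{\theta_k}(x,a)^2$ for $i<k$. So Lemma 1 applies with $G=A\iota(2H\gamma+4)$, and $G+H\le5HA\iota(1+\gamma)$. Sum (5) over $k$ and use $4\sqrt{10}<13$. ∎

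**Theorem 2 (PAC Guarantee).** *Suppose Assumptions 1–3 hold. Let $0<\varepsilon\le H$, $0<\delta<1$ and $Y=CH^4A^{2L}\iota/\varepsilon^2$. Run Algorithm 1 under convention (a) or (b). With probability at least $1-\delta$, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\varepsilon$-optimal after $KH$ episodes, where*

- *$K=O(\beta Y\log^2(\beta Y))$ for a $\beta$-finite spectrum;*
- *$K=O\big(Y^{(2\beta+2)/(2\beta-1)}\log^2Y\big)$ for $\beta$-polynomial decay;*
- *$K=O(Y\log^{2+1/\beta}Y)$ for $\beta$-exponential decay.*

*The first constant is absolute. The other two depend only on the decay parameters.*

*Proof.* Both conventions give $B\le5HA^{L/2}$. The suboptimality of the mixture is the regret divided by $K$. By Lemma 4, it suffices that
$$K\ge65^2\,Y(1+\gamma)\log(K+2). \tag{6}$$
Since $Y\ge CA^{2L}$, we have $K/\lambda\le N:=KY^2$. We bound $\gamma$ in each case.

- For a finite spectrum, $\gamma\le\beta\log(1+N)$.
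- For polynomial decay, $\gamma\le\int_0^\infty\log(1+C_0^2Nt^{-2\beta})\,dt=O(N^{1/(2\beta)})$, by rescaling $t$. Thus (6) holds once $K^{1-1/(2\beta)}$ exceeds a constant multiple of $Y^{1+1/\beta}\log(K+2)$.
- For exponential decay, each term with $j\le(\log N/C_2)^{1/\beta}$ is at most $\log(1+N)$. Each later term is at most $N\nu_j^2\le C_1^2e^{-C_2j^\beta}$, and these have a bounded sum. Hence $\gamma=O(\log^{1+1/\beta}N)$.

In each case the stated $K$, with a large enough constant, satisfies (6). ∎

## B Technical Lemmas

**Lemma 5 (Scalar concentration).** *Let $X_n\in(-\infty,\infty]$ be adapted to a filtration $(\mathcal F_n)$, with $t_n=\mathbb E[e^{-X_n}\mid\mathcal F_{n-1}]$ finite. With probability at least $1-e^{-\iota}$, for all $N$,*
$$\sum_{n\le N}(1-t_n)\le\sum_{n\le N}X_n+\iota.$$

*Proof.* Since $te^{1-t}\le1$, the process $\exp\sum_{n\le N}(1-t_n-X_n)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. ∎

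**Lemma 6 (MLE guarantee on the sample).** *Inequality (2) holds with probability at least $1-\delta/3$.*

*Proof.* Fix $\theta$, and apply Lemma 5 in episode order to
$$X_{i,h}=\frac12\log\frac{\Pi_h^*(y_{i,h}|u_{i,h})}{\Pi_h^\theta(y_{i,h}|u_{i,h})},$$
conditioning on everything observed up to and including $u_{i,h}$. By decodability, the block has conditional law $\Pi_h^*(\cdot|u_{i,h})$. Hence
$$1-t_{i,h}=1-\int\sqrt{\Pi_h^*(y|u_{i,h})\,\Pi_h^\theta(y|u_{i,h})}\,dy=\tfrac12D_h^\theta(u_{i,h})^2.$$
Take a union bound over $\mathcal M$. The action probabilities cancel in $X_{i,h}$, so $\sum_{i<k}\sum_hX_{i,h}$ is half the log-likelihood ratio of the recorded transitions. At the maximizer $\theta=\theta_k$, this is at most 0. ∎

**Lemma 7 (Elliptical potential).** *For every $\theta$, every $h$ and every realization of the data,*
$$\sum_{i<K}\min\big\{1,\|\phi_h^\theta(u_{i,h})\|^2_{(\Sigma_{i,h}^\theta)^{-1}}\big\}\le2\gamma.$$

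*Proof.* Abbreviate the features and covariances by $\phi_i$ and $\Sigma_i$. Each $\Sigma_i/\lambda$ is the identity plus an operator of finite rank, and
$$\det(\Sigma_{i+1}/\lambda)=\det(\Sigma_i/\lambda)\big(1+\|\phi_i\|^2_{\Sigma_i^{-1}}\big).$$
Since $\min\{1,t\}\le2\log(1+t)$, the sum is at most $2\log\det(\Sigma_K/\lambda)$.

Work in an orthonormal eigenbasis of $T$. Because $\phi_i=Tp$ with $\|p\|_{\mathcal H}\le1$, its $j$th coordinate has absolute value at most $\nu_j$. So the $j$th diagonal entry of $\Sigma_K/\lambda$ is at most $1+K\nu_j^2/\lambda$. Hadamard's inequality bounds the determinant of a positive definite matrix by the product of its diagonal entries. Applying it to finite truncations and passing to the limit gives $\log\det(\Sigma_K/\lambda)\le\gamma$. ∎
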